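\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\X}{\mathbf{X}}

\title{Optimal Confidence Regions for Maximin Effects\\ in Smooth Populations of Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the groups in a large data set are themselves a sample, a common effect
should also be present in the groups that were not observed. We study this
population maximin effect for $G$ groups of $n$ observations, in fixed dimension
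$p\ge2$ and for $\log G\le n^{1/4}$. The regression vectors are assumed to have a
density that is bounded below and $(\beta-1)$-smooth on a convex body with
$\beta$-smooth boundary, where $\beta\ge2$ and the bounds are known. We determine
the smallest radius of a uniformly valid confidence region up to a constant
factor. For $\beta>2$ and sufficiently many groups it is polynomially smaller than
$n^{-1/2}$, the accuracy available in any single group. Magging, in contrast, makes
an error of order at least $(n\log G)^{-1/4}$ with probability bounded away from
zero, already for the uniform distribution on a ball. The optimal radius is
attained for sub-Gaussian errors whose law is unknown and may change from group to
group. The main tool is bagging with complex weights.
\end{abstract}

\section{Introduction}

Large data sets often consist of many groups, such as hospitals, schools or
production sites, each with its own regression vector. The maximin effect of
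\citet{maximin} is the regression vector that explains the most variance in the
least favourable group. It was defined for a general distribution of regression
vectors, and much of its appeal is that it should continue to work in groups that
have not been seen. \citet{magging} estimate it by an aggregation rule called
magging. Confidence ellipsoids around this estimator were derived by \citet{rmb}
for a fixed number of groups in general position. They note that general position
holds almost surely if the regression vectors are drawn from a density.
\citet{guo} constructed intervals that remain valid in degenerate configurations
and in sparse high-dimensional models, and \citet{gwhb} treat classification.
These confidence statements all refer to the finitely many groups at hand. For the
related minimax regret criterion, \citet{mo} regard the groups as a sample and
bound the excess worst-case regret over the population. Here we ask how precisely
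the maximin effect of the whole population can be located, and how the answer
depends on the number and the size of the groups.

\subsection{Model and notation}

In each group $g=1,\ldots,G$ we observe
\begin{equation}\label{model}
Y_g=\X_gb_g^0+\varepsilon_g,
\end{equation}
with $Y_g\in\R^n$, $\X_g\in\R^{n\times p}$ and $p\ge2$. A group is described by
its regression vector $b_g^0$ and by a law $\mathcal L_g$ on $\R^p\times\R$. The
pairs $(b_g^0,\mathcal L_g)$ are i.i.d., and $F$ denotes the distribution of
$b_g^0$. Given these pairs, all observations are independent and the rows of
$(\X_g,\varepsilon_g)$ have law $\mathcal L_g$.

We write $|\cdot|$ for the Euclidean norm on $\R^p$ or $\C^p$. The H\"older norm
$\|\psi\|_\beta$ is the smallest number that bounds all partial derivatives of
$\psi$ of order at most $m:=\lceil\beta\rceil-1$ and the H\"older constants, with
exponent $\beta-m$, of those of order $m$. We fix $\beta\ge2$ and $A\ge1$ and make
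two assumptions.

\paragraph{Assumption 1.} Observations within a group. Almost surely, a pair
$(x,e)$ with law $\mathcal L_g$ satisfies $\E xx^t\succeq\Id/A$, $\E|x|^4\le A$
and $\E[\exp(ue)\mid x]\le\exp(Au^2)$ for all $u\in\R$.

\paragraph{Assumption 2.} Population of groups. $F$ has density $f1_K$, where
$K=\{\psi\ge0\}$ is a convex subset of $\{|b|\le A\}$. The functions
$\psi,f:\R^p\to\R$ satisfy $\|\psi\|_\beta\le A$, $|\nabla\psi|\ge1/A$ on
$\{\psi=0\}$, $\|f\|_{\beta-1}\le A$ and $f\ge1/A$ on $K$. The class of these $F$
is denoted by $\mathcal F(\beta,A)$.

\medskip

Assumption 1 implies $\E[e\mid x]=0$. The errors may be skewed and
heteroscedastic, and the laws of both design and errors may depend on $b_g^0$. The
special case $\mathcal L_g=\mathcal N(0,\Id_{p+1})$ will be called the
\emph{Gaussian model}.

\subsection{Aggregation}\label{aggregation}

Let $L:=\lceil2\log G\rceil$. Split group $g$ into $L$ blocks of
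$\lfloor n/L\rfloor$ observations and let $\hat b_{g,l}$ be the least squares
estimator in block $l$ (zero if it is not unique). An aggregation in the spirit of
bagging \citep{breiman} would give each block the weight $1/L$. We use complex
weights instead:
\begin{equation}\label{complex}
\textbf{Complex bagging:}\quad \zeta_g:=\sum_{l=1}^Lc_l\hat b_{g,l},
\qquad\text{where}\quad \prod_{l=1}^L(1+c_lz)=\sum_{j=0}^L\frac{z^j}{j!}.
\end{equation}
The weights add up to one, and their power sums of orders $2,\ldots,L$ vanish.
They therefore cancel the corresponding cumulants of the estimation error, whatever
these are. Apart from an exponentially unlikely event on which a block design is
ill-conditioned, $\zeta_g$ is still $\sqrt n$-consistent, and $P(\zeta_g)$ is
unbiased for $P(b_g^0)$ for \emph{every} polynomial $P$ of degree at most $L$
(Lemma~\ref{bagging}).

Imaginary perturbations are a known way to undo Gaussian measurement error
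\citep{stefanski,novick}, and the weights in \eqref{complex} occur as complex step
sizes that raise the order of Euler's method \citep{orendt}. We have not seen them
used to remove estimation noise of unknown law.

\subsection{Maximin effect and magging}

Let $\Sigma$ be the second moment matrix of the predictors for which predictions
are to be made. We take $\Sigma$ as known and choose coordinates in which
$\Sigma=\Id$; see Remark~\ref{sigma} for the unknown case. A vector $b$ then
explains the variance $V(b,b^0)=2b^tb^0-|b|^2$ in a group with regression vector
$b^0$. By \citet{maximin}, the maximin effect of the population is
\begin{equation*}
M(F):=\argmax_{b\in\R^p}\min_{b^0\in K}V(b,b^0)=\argmin_{b\in K}|b|,
\end{equation*}
and the variance that it is guaranteed to explain in every group is
$V(F):=|M(F)|^2$. The case $M(F)=0$, in which there is no common effect, is
allowed.

For $B=(b_1,\ldots,b_G)$ let $M(B)$ be the point of smallest norm in the convex
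hull of the columns. The target of \citet{rmb} is $M(B^0)$, with
$B^0=(b_1^0,\ldots,b_G^0)$. Magging is $M(\hat B)$, where $\hat B$ contains the
least squares estimators of the $G$ groups.

\subsection{Novel contribution and organization of the paper}

In Section~\ref{theory} we give confidence regions for $M(F)$ and $V(F)$ under
Assumptions 1 and 2, and show that their size is optimal up to a constant factor
whenever $3\le G\le\exp(n^{1/4})$. The lower bound holds in the Gaussian model.
Hence nothing is lost in the rate by not knowing the laws $\mathcal L_g$.

The problem is related to boundary estimation. Without noise, the rates for smooth
boundaries are classical \citep{kt,hpt}, and they correspond to the first of our
three regimes. For a fixed noise level, \citet{bky} and \citet{cgl} obtain
logarithmic rates for the support. \citet{hallsimar} showed that under small noise
a boundary can be located with a bias of smaller order than the noise. We are not
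aware of earlier matching bounds for the maximin effect in terms of both $n$ and
$G$.

Section~\ref{examples} shows that magging does not attain the optimal rate and
derives the best way to divide a given number of observations into groups.
Limitations are collected in Section~\ref{discussion}. The exact definition of the
estimator and all proofs are in the appendix.

\section{Confidence regions for population maximin effects}\label{theory}

Define the scale $h_*:=\max\{h^{(1)},h^{(2)},h^{(3)}\}$, where
\begin{equation}\label{scale}
h^{(1)}:=G^{-\frac1{\beta+p-1}},\qquad
h^{(2)}:=(G\sqrt n)^{-\frac1{2\beta+p-1}},\qquad
h^{(3)}:=\big(n\log(e+N_0)\big)^{-1/2}
\end{equation}
and $N_0:=G/n^{\beta+p/2-1}$. Our estimator $\hat M$ keeps track of a point near
the boundary of $K$ and of a polynomial that approximates the boundary around that
point. In each step it corrects the polynomial with the $\zeta_g$ of a new batch of
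groups, moves the point along the boundary towards the origin, and narrows its
window. It stops when the width of the window is of order $h_*$. Every group is
used at most once. The formulas are given in Section~\ref{defs}. For a constant
$C_0$, let
\begin{equation}\label{CI}
\mathbf C:=\{M\in\R^p:|M-\hat M|\le C_0h_*^{\beta-1}\},\qquad
\mathbf I:=\big[\,|\hat M|^2-C_0h_*^\beta,\ |\hat M|^2+C_0h_*^\beta\,\big].
\end{equation}

\begin{theorem}\label{coverage}
Let $\alpha\in(0,1)$. The constant $C_0$ and the tuning constants of $\hat M$ can
be chosen, depending only on $p,\beta,A$ and $\alpha$, such that
\begin{equation*}
\PP[M(F)\in\mathbf C\text{ and }V(F)\in\mathbf I]\ge1-\alpha
\end{equation*}
whenever Assumptions 1 and 2 hold and $3\le G\le\exp(n^{1/4})$.
\end{theorem}

The radius of $\mathbf C$ is of order
\begin{equation*}
\begin{cases}
G^{-\frac{\beta-1}{\beta+p-1}} & \text{if } G\le n^{\frac{\beta+p-1}{2\beta}},\\[3pt]
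(G\sqrt n)^{-\frac{\beta-1}{2\beta+p-1}} & \text{if } n^{\frac{\beta+p-1}{2\beta}}\le G\le n^{\beta+p/2-1},\\[3pt]
\big(n\log(e+N_0)\big)^{-\frac{\beta-1}2} & \text{if } G\ge n^{\beta+p/2-1}.
\end{cases}
\end{equation*}
In the first regime the estimation errors within groups do not matter. In the
second they blur the boundary, but its position can be recovered by averaging over
groups. In the third the window is narrower than the estimation errors, and further
groups help only logarithmically. The next result shows that none of the three
expressions can be improved, even by a procedure that uses the raw data.

\begin{theorem}\label{lower}
There are $A_0,c>0$, depending only on $p$ and $\beta$, with the following
property. If $A\ge A_0$ and $3\le G\le\exp(n^{1/4})$, there are
$F_+,F_-\in\mathcal F(\beta,A)$ with
\begin{equation*}
|M(F_+)-M(F_-)|\ge ch_*^{\beta-1},\qquad |V(F_+)-V(F_-)|\ge ch_*^\beta,
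\end{equation*}
for which the laws of the data in the Gaussian model have total variation distance
at most $0.1$. Consequently, in that model every confidence region for $M(F)$ with
level $1-\alpha$ on $\mathcal F(\beta,A)$ has diameter at least $ch_*^{\beta-1}$
with probability at least $0.9-2\alpha$ under $F_+$. The same holds for $V(F)$ with
$ch_*^\beta$.
\end{theorem}

The following two remarks connect these results with the setting of \citet{rmb}.
They are proved in Section~\ref{remarks}.

\begin{remark}\label{sigma}
Suppose that the predictors have the same unknown second moment matrix $\Sigma$ in
all groups, and that the targets are the minimizer and the minimum of
$b^t\Sigma b$ over $K$. Then confidence regions with the same orders of size as in
Theorem~\ref{coverage} are available.
\end{remark}

\begin{remark}\label{sample}
Under Assumption 2, $\E|M(B^0)-M(F)|^{p+1}\le C/G$. If the radius of $\mathbf C$ is
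increased by $(C/(\alpha G))^{1/(p+1)}$, the region therefore covers the maximin
effect $M(B^0)$ of the observed groups with probability at least $1-2\alpha$. This
probability includes the draw of the groups.
\end{remark}

\section{Examples}\label{examples}

Magging is determined by a few extreme columns of $\hat B$. It therefore stops
profiting from additional groups, even in the following very regular example.

\begin{theorem}\label{maggingthm}
Consider the Gaussian model with $F$ uniform on the ball of radius $1$ around
$(2,0,\ldots,0)$. There are $G_0,c>0$, depending only on $p$, such that for
$G_0\le G\le\exp(n^{1/4})$,
\begin{equation*}
\PP\Big[|M(\hat B)-M(F)|\ge c\big(G^{-1/(p+1)}+(n\log G)^{-1/4}\big)\Big]\ge c.
\end{equation*}
\end{theorem}

This $F$ belongs to $\mathcal F(\beta,A)$ for every $\beta$ if $A$ is large enough.
By comparison, the radius of $\mathbf C$ is $O(n^{-1/2})$ as soon as
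$G\ge n^{(\beta+p)/(2\beta-2)}$. Table~\ref{rates} gives some values.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
 & $G=n^{1/2}$ & $G=n$ & $G=n^2$ & $G=n^5$\\
\hline
optimal radius & $n^{-1/4}$ & $n^{-9/20}$ & $n^{-3/4}$ & $(n\log n)^{-3/2}$\\
lower bound for magging & $n^{-1/8}$ & $n^{-1/4}$ & $(n\log n)^{-1/4}$ & $(n\log n)^{-1/4}$\\
\hline
\end{tabular}
\caption{Orders of magnitude from Theorems~\ref{coverage}--\ref{maggingthm} for
$p=3$ and $\beta=4$.}\label{rates}
\end{table}

The gain is not an effect of changing the target. Let $G\ge n^{(p+2)/2}$, with $n$
large. By Remark~\ref{sample}, $\hat M$ estimates $M(B^0)$ at rate $n^{-1/2}$ or
better, while the lower bound $(n\log G)^{-1/4}$ for magging applies to $M(B^0)$
as well.

Suppose finally that the total number $N=nG$ of observations is given. By
\eqref{scale}, the order of $h_*$ is smallest for $n\asymp N^{2/(2\beta+p)}$, and
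the radius is then of order
\begin{equation*}
N^{-(\beta-1)/(2\beta+p)}.
\end{equation*}
For a very smooth population one should thus sample many small groups, and the
exponent approaches the parametric value $1/2$. The bound in
Theorem~\ref{maggingthm} is at least of order $(N\log N)^{-1/(p+5)}$ for every
admissible choice of $n$ and $G$.

\section{Discussion}\label{discussion}

The maximin effect depends only on the least favourable groups, and these cannot be
singled out from noisy estimates. Nevertheless, for a smooth population it can be
located more precisely than the regression vector of any one group, and without a
model for the error distribution.

The results have several restrictions. The dimension is fixed, and $\beta$ and $A$
must be known. The regions are optimal in order but conservative: our constants are
large, and we have not studied the procedure numerically. Some condition like the
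lower bound on $f$ is unavoidable, because a subpopulation of mass $o(1/G)$ is not
seen in the data and can still determine $M(F)$. Supports with corners, densities
that vanish at the boundary and values of $G$ above $\exp(n^{1/4})$ are not
covered.

\section{Appendix}

We first define the estimator. The proof of Theorem~\ref{coverage} comes next,
followed by the four lemmas that it uses. The remaining parts prove
Theorem~\ref{lower}, Theorem~\ref{maggingthm} and the two remarks.

\subsection{Definitions and formulas}\label{defs}

Put $d:=p-1$ and $\sigma_n:=n^{-1/2}$, so that $N_0=G\sigma_n^{2\beta+d-1}$. The
letter $a$ denotes a multi-index in $d$ variables of order $|a|\le m$. Constants
$c,C>0$ depend only on $p,\beta,A$ and may change from line to line.

\begin{definition}[Kernels]
Let $w:\R^d\to\R$ have a smooth, compactly supported Fourier transform that equals
one near the origin, and put $w_a:=(-1)^{|a|}\partial^aw/a!$. Let $\chi_0:\R\to\R$
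have a smooth, compactly supported Fourier transform and $\chi_0(0)=1$. Put
$\chi(u):=\sum_{l=1}^{m+1}\kappa_l\chi_0(lu)$, where the $\kappa_l$ solve the
Vandermonde system $\sum_l\kappa_ll^{-j}=1\{j=0\}$, $j=0,\ldots,m$.
\end{definition}

These kernels satisfy
\begin{equation}\label{moments}
\int w_a(v)v^{a'}dv=1\{a=a'\},\qquad\chi(0)=1,\qquad
\int_0^\infty u^j\chi(u)\,du=0\quad(0\le j<m).
\end{equation}
They are Schwartz functions. By the Paley--Wiener theorem they extend to entire
functions such that, for real $v,u$ and complex $z$ of the matching dimension,
\begin{equation}\label{PW}
|w_a(v+z)|\le C(1+|v|)^{-p}e^{C|z|},\qquad|\chi(u+z)|\le C(1+|u|)^{-1}e^{C|z|}.
\end{equation}

\begin{definition}[Scales and batches]
We use large constants $D_1,D_2,D_3$, a small step size $\gamma$, a ratio $q<1$
close to one, small constants $h_0$ and $t$, a large constant $D_4$ and a small
threshold $\bar h$. They are fixed in this order in the proof. If $h_*>\bar h$ we
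set $\hat M:=0$. Otherwise let
\begin{equation*}
h_j:=q^jh_0,\qquad\delta_j:=D_2h_0^{2-\beta}h_j^\beta,\qquad
\ell_j:=D_3\delta_j+\min\{\sigma_n,h_j\},
\end{equation*}
and let $J$ be the largest index with $h_J\ge D_4h_*$. Form disjoint batches
$j=0,\ldots,J-1$ of $G_j:=\lfloor(1-q)q^{J-j}G/2\rfloor$ groups. The remaining
groups, at least $G/2$ in number, form the initial batch.
\end{definition}

\paragraph{Explicit formula for the starting point.}
Let $\tau:=\frac12A^{-2}(t/(2A))^p$. For $u$ in a fixed finite $(t/A)$-net of the
unit sphere, let $\hat s(u)$ be the empirical $\tau$-quantile of
$u^t\operatorname{Re}\zeta_g$ in the initial batch. Let $\hat u$ maximize $\hat s$
over the net and put $x_0:=\hat s(\hat u)$. Rotate the coordinates so that
$\hat u$ is the first unit vector $e_1$, and write points as
$b=(x,y)\in\R\times\R^d$. Start with $y_0:=0$ and the constant polynomial
$P_0:=x_0$ on $\R^d$.

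\paragraph{Explicit formula for $\hat M$.}
For $j=0,\ldots,J-1$ define
\begin{align*}
T_{j,a}(x,y)&:=h_j^{-d}\,w_a\Big(\frac{y-y_j}{h_j}\Big)\,\chi\Big(\frac{x-P_j(y)}{\ell_j}\Big),\\
S_{j,a}&:=\frac1{G_j}\sum_{g\text{ in batch }j}\operatorname{Re}T_{j,a}(\zeta_g)\,1\{|\zeta_g|\le A+1\},\\
P_{j+1}(y)&:=P_j(y)-\frac1A\sum_{|a|\le m}S_{j,a}\Big(\frac{y-y_j}{h_j}\Big)^a,\\
y_{j+1}&:=y_j-\gamma\big(y_j+P_j(y_j)_+\nabla P_j(y_j)\big),
\end{align*}
where $u_+=\max\{u,0\}$. The estimator is $\hat M:=(P_J(y_J)_+,y_J)$, rotated back.
Locating a jump through the zero of a smoothed functional is an idea from
change-point estimation; see \citet{gtz}.

\subsection{Proof of Theorem~\ref{coverage}}

Constants written $C'$ may depend on $p,\beta,A$ and on
$D_1,D_2,D_3,\gamma,q,h_0$, but not on $D_4$ or $\bar h$.

\begin{proof}
If $h_*>\bar h$, the claim holds for large $C_0$ because $|M(F)|\le A$. So let
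$h_*\le\bar h$. Since $h_*\ge h^{(1)}$ and $n\ge(\log G)^4$, the choice of $\bar h$
makes $G$, $L$ and $n$ as large as we wish. At a total cost of $\alpha/2$ in
probability, we may then work with the modified data of Lemma~\ref{bagging} and
assume the conclusions of Lemma~\ref{start}. We condition on the initial batch.
Lemma~\ref{start} provides a radius $r$, the boundary function $\varphi$, the
objective $\Phi$ and its minimizer $y^*$.

For a function $\Delta$, let
$\theta(\Delta;y,h):=(h^{|a|}\partial^a\Delta(y)/a!)_{|a|\le m}$. We show that,
with probability at least $1-\alpha/2$, for all $j\le J$,
\begin{equation}\label{invariant}
\|\theta(\varphi-P_j;y_j,h_j)\|_\infty\le\delta_j,\qquad|y_j-y^*|\le D_1\delta_j/h_j.
\end{equation}
Note that $D_2h_j^\beta\le\delta_j\le D_2h_j^2$. We require $D_2D_3h_0\le1$,
$D_1D_2h_0\le r/4$ and, through the choice of $t$, $|y^*|\le r/4$. Whenever
\eqref{invariant} holds we then have
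\begin{equation}\label{small}
h_j^\beta\le\delta_j\le\ell_j\le2h_j,\qquad|y_j|\le r/2.
\end{equation}

\textbf{Part (1): the start.} For $j=0$, the entries of $\theta$ with $|a|\ge2$ are
at most $Ch_0^2\le\delta_0$ if $D_2$ is large. The other entries and $|y^*|$ are at
most $Ct^{1/4}$. Hence \eqref{invariant} holds for small $t$.

\textbf{Part (2): one step.} Let $\eta:=1/(8A^2)$. Suppose that \eqref{invariant}
holds for $j$ and that
\begin{equation}\label{goodstep}
\max_a\Big|S_{j,a}-\int T_{j,a}\,dF\Big|\le\eta\delta_j.
\end{equation}
We claim that \eqref{invariant} holds for $j+1$.

The vector $y_j+P_j(y_j)_+\nabla P_j(y_j)$ differs from $\nabla\Phi(y_j)$ by at
most $C\delta_j/h_j$. Since $\Phi$ is $1$-strongly convex with $C$-Lipschitz
gradient and $\nabla\Phi(y^*)=0$, we have
$|y_j-\gamma\nabla\Phi(y_j)-y^*|^2\le(1-2\gamma+C\gamma^2)|y_j-y^*|^2$. For large
$D_1$ and small $\gamma$ it follows that
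\begin{equation}\label{ystep}
|y_{j+1}-y^*|\le\Big(1-\frac\gamma2\Big)\frac{D_1\delta_j}{h_j}+\frac{C\gamma\delta_j}{h_j}
\le\Big(1-\frac\gamma4\Big)\frac{D_1\delta_j}{h_j},\qquad
|y_{j+1}-y_j|\le C\gamma D_1D_2h_j.
\end{equation}

Write $\theta_a$ for the entries of $\theta(\varphi-P_j;y_j,h_j)$. The entries of
$\theta(\varphi-P_{j+1};y_j,h_j)$ are $\theta_a+S_{j,a}/A$. The error in
Lemma~\ref{mean} is at most $C\delta_j(1/D_2+1/D_3+h_0)$, which we make smaller
than $\eta\delta_j$. As $8\eta\le f_j/A\le1$,
\begin{equation*}
|\theta_a+S_{j,a}/A|\le(1-f_j/A)|\theta_a|+2\eta\delta_j\le(1-6\eta)\delta_j.
\end{equation*}
The derivatives of order $m$ of $\varphi-P_{j+1}$ have the same H\"older constants
as those of $\varphi$. By Taylor's formula and \eqref{ystep}, moving the centre
from $y_j$ to $y_{j+1}$ therefore changes each entry by at most
$C\gamma D_1D_2\delta_j+Ch_j^\beta$. This is at most $2\eta\delta_j$ if $D_2$ is
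large and then $\gamma$ is small. Replacing $h_j$ by $h_{j+1}$ does not increase
the modulus of any entry. The claim follows if
$q^\beta\ge\max\{1-4\eta,1-\gamma/4\}$.

\textbf{Part (3): the probability of \eqref{goodstep}.} Condition on the batches
before $j$ and suppose that \eqref{invariant} holds for $j$. As
$Gh_j^{\beta+d}\ge D_4$, the bias in Lemma~\ref{noise} is at most
$C'\delta_j/D_4\le\eta\delta_j/2$. Moreover $q^{J-j}G\ge h_*G\ge G^{2/3}$, so that
$G_j\ge(1-q)q^{J-j}G/4$. By Lemma~\ref{noise} and Chebyshev's inequality,
\eqref{goodstep} fails with probability at most $C'q^{j-J}\Psi(h_j)$, where
\begin{equation*}
\Psi(h):=\frac1G\Big(\frac1{h^{\beta+d}}+\frac{\sigma_n}{h^{2\beta+d}}\Big)
\exp(C'\sigma_n^2/h^2).
\end{equation*}
Since $\Psi(h_j)\le q^{(J-j)(\beta+d)}\Psi(h_J)$, these probabilities add up to at
most $C'\Psi(h_J)$.

If $h_J\ge\sigma_n$, then $\Psi(h_J)\le C'/D_4$, because
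$h_J\ge D_4\max\{h^{(1)},h^{(2)}\}$. If $h_J<\sigma_n$, the second summand
dominates, and absorbing the power of $\sigma_n/h_J$ in the exponential gives
$\Psi(h_J)\le2N_0^{-1}\exp(C'\sigma_n^2/h_J^2)$. In this case
$h_J\ge D_4h^{(3)}$ yields
\begin{equation*}
1<\sigma_n^2/h_J^2\le D_4^{-2}\log(e+N_0).
\end{equation*}
Thus $\Psi(h_J)\le2(e+N_0)^{1/2}/N_0$ for large $D_4$, and $e+N_0>\exp(D_4^2)$. In
both cases $C'\Psi(h_J)\le\alpha/2$ if $D_4$ is large.

\textbf{Part (4): conclusion.} By \eqref{invariant} for $j=J$ and
Lemma~\ref{start},
\begin{align*}
|\hat M-M(F)|&\le\delta_J+C|y_J-y^*|\le C'h_J^{\beta-1},\\
\big||\hat M|^2-V(F)\big|&\le C\delta_J+2\big(\Phi(y_J)-\Phi(y^*)\big)
\le C\delta_J+C|y_J-y^*|^2\le C'h_J^\beta,
\end{align*}
where the last step uses $2\beta-2\ge\beta$. Finally, $h_J\le D_4h_*/q$.
\end{proof}

\begin{lemma}\label{bagging}
Let Assumption 1 hold and $n\ge L$. After modifying the data on an event of
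probability at most $CGL\exp(-cn/L)$, the pairs $(b_g^0,\zeta_g)$ are i.i.d.\ with
$b_g^0\sim F$, and $\xi_g:=\zeta_g-b_g^0$ satisfies, conditionally on
$(b_g^0,\mathcal L_g)$,
\begin{equation*}
\E\exp(cn|\xi_g|^2)\le2,\qquad \E P(\xi_g)=P(0)
\end{equation*}
for every complex polynomial $P$ on $\C^p$ of degree at most $L$.
\end{lemma}

\begin{proof}
Let $E_L(z):=\sum_{j\le L}z^j/j!$. Near zero,
$\sum_l\log(1+c_lz)=\log E_L(z)=z+O(z^{L+1})$. Hence $\sum_lc_l=1$ and
$\sum_lc_l^j=0$ for $2\le j\le L$. For $|z|\le L/4$,
\begin{equation*}
|e^z-E_L(z)|\le4^{-L}\sum_{j>L}L^j/j!\le(e/4)^L<e^{-L/4}\le|e^z|.
\end{equation*}
So $E_L$ has no zero in this disc, and $|c_l|\le4/L$.

Condition on $(b_g^0,\mathcal L_g)$ and let $n':=\lfloor n/L\rfloor\ge n/(2L)$.
Call a block with design $\X$ good if $\X^t\X\succeq n'\Id/(2A)$. Assumption 1
gives $\E xx^t1\{|x|\le2A\}\succeq3\Id/(4A)$. By Hoeffding's inequality for the
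entries of the truncated matrices, a block is good with probability at least
$1-Ce^{-cn'}$. We may assume that this bound is positive, since otherwise the data
can be modified at will. Replace each block that is not good by an independent
block conditioned to be good. The errors $z_l:=\hat b_{g,l}-b_g^0$ are then i.i.d.
Goodness depends only on the design, so for $v\in\R^p$,
\begin{equation*}
\E[\exp(v^tz_l)\mid\X]\le\exp\big(Av^t(\X^t\X)^{-1}v\big)\le\exp(4A^2L|v|^2/n).
\end{equation*}
In particular $\E z_l=0$. We have $\xi_g=\sum_lc_lz_l$ and
$\sum_l|c_l|^2\le16/L$. The moment generating functions of the real and the
imaginary part of $\xi_g$ are thus bounded by $\exp(64A^2|v|^2/n)$, which gives the
first claim.

For $v\in\C^p$ near zero write $\log\E\exp(v^tz_1)=\sum_{j\ge2}k_j(v)$, with $k_j$
a homogeneous polynomial of degree $j$. Then
\begin{equation*}
\log\E\exp(v^t\xi_g)=\sum_{j\ge2}\Big(\sum_lc_l^j\Big)k_j(v)=O(|v|^{L+1}).
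\end{equation*}
Hence all monomials in $\xi_g$ of degrees $1,\ldots,L$ have mean zero.
\end{proof}

\begin{lemma}\label{start}
There is $r>0$, depending only on $p,\beta,A$, such that for every small $t$ the
following holds with probability tending to one as $n,G\to\infty$, uniformly over
the model and for data as in Lemma~\ref{bagging}.
\begin{enumerate}
\item Within the cylinder $U:=\{|x-x_0|\le r,\ |y|\le r\}$, the set $K$ equals
$\{x\ge\varphi(y)\}$. The function $\varphi$ is convex on $\{|y|\le r\}$, with
$\|\varphi\|_\beta\le C$, $|\varphi-x_0|\le r/2$ and
$|\varphi(0)-x_0|+|\nabla\varphi(0)|\le Ct^{1/4}$.
\item The function $\Phi(y):=(\varphi(y)_+^2+|y|^2)/2$ is $1$-strongly convex with
$C$-Lipschitz gradient. There is $y^*$ with $|y^*|\le C\sqrt t$,
$\nabla\Phi(y^*)=0$ and $M(F)=(\varphi(y^*)_+,y^*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s(u):=\min_{b\in K}u^tb$ and $s^*:=\max_{|u|=1}s(u)$. Shrinking $K$ by the
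factor $t/(2A)$ towards a minimizer of $u^tb$ shows that
$F\{u^tb\le s(u)+t\}\ge2\tau$, since $f\ge1/A$ on $K$ and $K$ has volume at least
$1/A$. For large $n$ we have $\PP[|\xi_g|>t]\le\tau/2$. Then
$u^t\operatorname{Re}\zeta_g$ is below $s(u)-t$ with probability at most $\tau/2$,
and at most $s(u)+2t$ with probability at least $3\tau/2$. By Chebyshev's
inequality, $s-t\le\hat s\le s+2t$ on the net with probability tending to one. As
$s$ is $A$-Lipschitz, on this event
\begin{equation*}
|x_0-s^*|\le2t,\qquad s(\hat u)\ge x_0-2t\ge s^*-4t.
\end{equation*}

If $s^*>0$, then $|M(F)|=s^*$ and
\begin{equation}\label{near}
|s^*\hat u-M(F)|^2=2s^*\big(s^*-\hat u^tM(F)\big)\le2s^*\big(s^*-s(\hat u)\big)\le8At.
\end{equation}
If $s^*\le0$, then $K$ contains the ball of radius $|s^*|$ around the origin, and
so $s^*\hat u\in K$. In both cases $(x_0,0)$ is within $C\sqrt t$ of $K$, while
$K\subset\{x\ge x_0-2t\}$. Hence there is a boundary point $z$ of $K$ within
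$C\sqrt t$ of $(x_0,0)$.

Let $\nu:=\nabla\psi(z)/|\nabla\psi(z)|$. Since
$\psi(z+v)\ge\nabla\psi(z)^tv-C|v|^2$, the set $K$ contains a ball of radius
$r_0\ge c$ with centre $z+r_0\nu$. This argument applies at every boundary point.
The ball lies in $\{x\ge x_0-2t\}$, so $1-\nu_1\le C\sqrt t$ and
$|\nu-e_1|\le Ct^{1/4}$. Because $\nabla\psi$ is Lipschitz, we can fix $r$ such
that $\partial_x\psi\ge1/(2A)$ and $|\nabla_y\psi|\le\partial_x\psi/4$ on $U$ for
all small $t$. The implicit function theorem and the convexity of $K$ give the
first assertion. The stated properties of $\Phi$ follow, since $\varphi_+^2$ is
convex and $\nabla\Phi=y+\varphi_+\nabla\varphi$.

If $s^*>0$, then $M(F)=(\varphi(y^*),y^*)$ with $|y^*|\le C\sqrt t$ by
\eqref{near}. This point is a positive multiple of the inner normal
$(1,-\nabla\varphi(y^*))$. Thus $\varphi(y^*)>0$ and $\nabla\Phi(y^*)=0$. If
$s^*\le0$, then $M(F)=0$. The line $\{y=0\}$ meets $K$ in an interval that has left
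endpoint $\varphi(0)$ and contains zero. So $\varphi(0)\le0$, and we take $y^*=0$.
\end{proof}

\begin{lemma}\label{mean}
Let \eqref{invariant} and \eqref{small} hold for $j$, and let $h_0$ be small. With
$\theta=\theta(\varphi-P_j;y_j,h_j)$ and $f_j:=f(\varphi(y_j),y_j)\in[1/A,A]$,
\begin{equation*}
\Big|\int T_{j,a}\,dF+f_j\theta_a\Big|\le C\big(h_j^\beta+\delta_j^2/\ell_j+\delta_jh_j\big).
\end{equation*}
\end{lemma}

\begin{proof}
Write $h,\delta,\ell,P$ for $h_j,\delta_j,\ell_j,P_j$. Put $\Delta:=\varphi-P$ and
$y=y_j+hv$. Then
\begin{equation*}
\int T_{j,a}\,dF=\int w_a(v)I(y)\,dv,\qquad
I(y):=\int(f1_K)(x,y)\,\chi\Big(\frac{x-P(y)}\ell\Big)dx.
\end{equation*}
As $|I|\le C$ and $w_a$ is a Schwartz function, the region $|v|>h^{-1/(2\beta)}$
contributes $O(h^\beta)$. For the other $v$ we have $|y|\le r$ and
\begin{equation}\label{taylor}
\Delta(y)=\sum_{|a'|\le m}\theta_{a'}v^{a'}+O(h^\beta|v|^\beta),\qquad
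|\Delta(y)|\le C\delta(1+|v|)^\beta\le C\sqrt h\le r/4.
\end{equation}
Thus $|P(y)-x_0|\le3r/4$, and $1_K(x,y)=1\{x\ge\varphi(y)\}$ whenever
$|x-P(y)|\le r/4$. By the decay of $\chi$,
\begin{equation*}
I(y)=\ell\int_0^\infty f(P(y)+\ell u,y)\chi(u)\,du
-\int_{P(y)}^{\varphi(y)}f(x,y)\chi\Big(\frac{x-P(y)}\ell\Big)dx+O(\ell^\beta).
\end{equation*}
The first term is $O(\ell^\beta)$, by a Taylor expansion of $f$ of degree $m-1$ and
\eqref{moments}. Both $f$ and $\chi$ are bounded and Lipschitz, so the second
integrand equals $f_j+O(|\Delta(y)|/\ell+h|v|)$. Therefore
\begin{equation*}
I(y)=-f_j\Delta(y)+O\big(h^\beta+(\delta^2/\ell+\delta h)(1+|v|)^{2\beta}\big).
\end{equation*}
Insert \eqref{taylor} and integrate against $w_a$. Extending the integral of the
polynomial part to all of $\R^d$ costs another $O(h^\beta)$, and by
\eqref{moments} that integral is $-f_j\theta_a$.
\end{proof}

\begin{lemma}\label{noise}
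Let \eqref{invariant} and \eqref{small} hold for some $j<J$, let $D_4$ be large and
$\bar h$ small. Conditionally on the earlier batches,
\begin{equation*}
\Big|\E S_{j,a}-\int T_{j,a}\,dF\Big|\le\frac{C'}{Gh_j^d},\qquad
\operatorname{Var}S_{j,a}\le\frac{C'\ell_j}{G_jh_j^d}\exp(C'\sigma_n^2/h_j^2).
\end{equation*}
\end{lemma}

\begin{proof}
Write $T:=T_{j,a}$ and $\lambda:=\min\{\sigma_n,h_j\}\le\min\{\ell_j,h_j\}$. By
\eqref{invariant}, $|\partial^aP_j(y_j)|\le C+C\delta_jh_j^{-|a|}\le C'$ for all
$|a|\le m$. So $P_j$ is $C'$-Lipschitz on the complex ball of radius $A+1$. For
$b=(x,y)\in K$ and $z\in\C^p$ with $|b+z|\le A+1$, \eqref{PW} gives
\begin{equation}\label{envelope}
|T(b+z)|\le\bar T(b)e^{C'|z|/\lambda},\qquad
\bar T(b):=\frac C{h_j^d}\Big(1+\frac{|y-y_j|}{h_j}\Big)^{-p}
\Big(1+\frac{|x-P_j(y)|}{\ell_j}\Big)^{-1}.
\end{equation}
We have $\int\bar T^2dF\le C\ell_j/h_j^d$. By Lemma~\ref{bagging}, conditionally on
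$(b_g^0,\mathcal L_g)$,
\begin{equation}\label{mgf}
\E\exp(2C'|\xi_g|/\lambda)\le2\exp(CC'^2\sigma_n^2/\lambda^2).
\end{equation}
Since $\sigma_n^2/\lambda^2\le1+\sigma_n^2/h_j^2$, the variance bound follows.

For the bias, condition on $(b_g^0,\mathcal L_g)$ and write $b=b_g^0$ and
$\xi=\xi_g$. By Lemma~\ref{bagging} there is $R_0=C\sigma_n\sqrt L$ such that
\begin{equation}\label{Lmoment}
\E(2|\xi|/R_0)^L\le4^{-L}.
\end{equation}
We have $R_0\le1$ for large $n$. From $h_j\ge D_4h^{(3)}$ and $\log(e+N_0)\le L$ we
get $\sigma_n/\lambda\le\max\{1,\sqrt L/D_4\}$. For large $D_4$ and $L$, the right
side of \eqref{mgf} is therefore at most $e^{L/5}$, and by \eqref{envelope}
\begin{equation*}
\sup_{|z|\le R_0}|T(b+z)|\le T^*:=\bar T(b)e^{L/10}.
\end{equation*}
The function $z\mapsto T(b+z)$ is entire. By Cauchy's inequality on complex lines,
its homogeneous Taylor term of degree $k$ is bounded by $T^*(|z|/R_0)^k$. Let $Q$
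be its Taylor polynomial of degree $L$. Lemma~\ref{bagging} gives
$\E Q(\xi)=T(b)$. If $|\xi|\le R_0/2$, then $|b+\xi|\le A+1$ and
$|T(b+\xi)-Q(\xi)|\le2^{-L}T^*$. If $|\xi|>R_0/2$, then
$|Q(\xi)|\le2T^*(2|\xi|/R_0)^L$. Finally, the Cauchy--Schwarz inequality and
\eqref{envelope}--\eqref{Lmoment} give
\begin{equation*}
\E\big[|T(b+\xi)|\,1\{|b+\xi|\le A+1,\ |\xi|>R_0/2\}\big]\le2^{-L}T^*.
\end{equation*}
Together,
\begin{equation*}
\big|\E\big[T(b+\xi)1\{|b+\xi|\le A+1\}\big]-T(b)\big|\le4\cdot2^{-L}T^*
\le Ch_j^{-d}e^{-L/2}\le\frac C{Gh_j^d}.
\end{equation*}
It remains to take real parts and to average over the group.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}

We perturb a ball by a small wave. Oscillating boundaries were used for a fixed
noise level by \citet{bky}. In this section constants depend only on $p$ and
$\beta$.

\begin{proof}
\textbf{Part (1): the two populations.} Let $W(u):=\exp(-1/(1-u)-1/(1+u))$ for
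$|u|<1$, and $W(u):=0$ otherwise. The parameters $h>0$ and $k\ge1$ are chosen in
Part (4), in such a way that $R:=k^2h$ is below a small constant. Let
$\delta:=c_1h^\beta$ with $c_1$ small. For $y=(y_1,\ldots,y_d)$ put
\begin{equation*}
\Delta(y):=\delta\sin(z/h)\,W(z/R)\prod_{l=2}^dW(y_l/R),\qquad z:=y_1+h/10.
\end{equation*}
This function is supported in $\{|y|\le1/4\}$ and has integral zero. Its
derivatives of order $j\le m+1$ are bounded by $C\delta h^{-j}$, so that
$\|\Delta\|_\beta\le Cc_1$. Since $|W'/W|\le1/2$ on $[0,1/10]$, we have
$\Delta(0)\ge c\delta$ and $\partial_1\Delta(0)\ge c\delta/h$.

With $\varphi_0(y):=2-\sqrt{1-|y|^2}$, let $F_\pm$ be uniform on
\begin{equation*}
K_\pm:=\{(x,y):|y|\le1,\ \varphi_0(y)\pm\Delta(y)\le x\le4-\varphi_0(y)\}.
\end{equation*}
Both sets have the volume of the unit ball, which we call $1/f_0$. They are convex
for small $c_1$, because $\nabla^2\varphi_0\succeq\Id$. Let $\psi_0$ be a smooth
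defining function of the unperturbed ball, and let $\vartheta$ be a smooth function
that equals one for $x\le3/2$ and zero for $x\ge2$. Then
$\psi_0(x\mp\vartheta(x)\Delta(y),y)$ defines $K_\pm$. Hence
$F_\pm\in\mathcal F(\beta,A_0)$ for a constant $A_0$.

The functions $\Phi_\pm:=((\varphi_0\pm\Delta)^2+|y|^2)/2$ are $1$-strongly convex,
have $C$-Lipschitz gradients on $\{|y|\le1/2\}$, and satisfy
$|\nabla\Phi_\pm(0)|\le C\delta/h$. Their minimizers $y^\pm$, which are the
$y$-coordinates of $M(F_\pm)$, thus satisfy $|y^\pm|\le C\delta/h\le Cc_1h$. Using
$\Phi_+-\Phi_-=2\varphi_0\Delta$, we obtain
\begin{align*}
C|y^+-y^-|&\ge|\nabla\Phi_+(y^-)|=2|\nabla(\varphi_0\Delta)(y^-)|
\ge c\delta/h-C\delta h^{-2}|y^-|,\\
\tfrac12\big(V(F_+)-V(F_-)\big)&\ge\Phi_+(0)-\tfrac12|\nabla\Phi_+(0)|^2-\Phi_-(0)
\ge2\Delta(0)-C\delta^2/h^2.
\end{align*}
For small $c_1$, the maximin effects are therefore $c\delta/h$ apart and the
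explained variances are $c\delta$ apart.

\textbf{Part (2): reduction to a convolution.} Let $\sigma:=c\sigma_n\le1$. If $c$
is small, a $\chi^2$ tail bound and $G\le e^n$ show that
$\sigma^2\X_g^t\X_g\preceq\Id$ for all $g$ with probability at least $0.95$. For
such designs, $Y_g$ can be generated from $Z_g\sim\mathcal N(b_g^0,\sigma^2\Id)$ by
adding to $\X_gZ_g$ independent centred Gaussian noise with covariance
$\Id-\sigma^2\X_g\X_g^t$. Let $f_\pm$ be the density of $Z_g$ under $F_\pm$, and
put $\bar f:=f_++f_-$ and
\begin{equation*}
H:=\int(f_+-f_-)^2/\bar f.
\end{equation*}
This quantity bounds the squared Hellinger distance. The total variation distance
between the two laws of the data is thus at most $0.05+\sqrt{GH}$.

\textbf{Part (3): bounds on $H$.} The measure $\mu:=F_+-F_-$ has total variation
measure $|\mu|$ whose $y$-marginal is $2f_0|\Delta(y)|\,dy$. Hence
\begin{equation}\label{H1}
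H\le\int|f_+-f_-|\le C\delta R^d.
\end{equation}
By convexity, the ball of radius $\sigma$ around a point of $K_\pm$ meets $K_\pm$
in volume at least $c\sigma^p$. Therefore
$\bar f(v)\ge c\exp(-0.6|v-b|^2/\sigma^2)$ for all $v\in\R^p$ and
$b\in K_+\cup K_-$, and
\begin{equation*}
\frac{|f_+-f_-|(v)}{\bar f(v)^{3/4}}\le C\sigma^{-p}\int\exp(-0.05|v-b|^2/\sigma^2)\,|\mu|(db).
\end{equation*}
The right side has supremum at most $C\delta/\sigma$ and integral at most
$C\delta R^d$. As $\bar f\le C$,
\begin{equation}\label{H2}
H\le C\int(f_+-f_-)^2/\bar f^{3/2}\le C\delta^2R^d/\sigma_n.
\end{equation}

For a third bound, suppose that $h=\sigma_n/\sqrt k$. The Fourier transform of
$\mu$ is
\begin{equation*}
\hat\mu(s,\omega)=-2f_0\int e^{i(s\varphi_0(y)+\omega^ty)}\,\frac{\sin(s\Delta(y))}s\,dy,
\end{equation*}
and $|\hat\mu|\le C\delta R^d$ everywhere. Let $|(s,\omega)|\le1/(4h)$ and fix
$y_2,\ldots,y_d$. Expand $\sin(s\Delta)$ into its power series. For odd $j$, the
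function $\sin^j(z/h)$ is a combination of the exponentials $e^{ilz/h}$ with $l$
odd, and the moduli of the coefficients add up to one. It thus suffices to bound
\begin{equation}\label{osc}
\int_{-R}^Re^{i(s\varphi_0(y)+\omega_1z)}\,W(z/R)^j\,e^{ilz/h}\,dz,\qquad j\ge1,\quad l\ne0.
\end{equation}
Let $l>0$. In the triangle with vertices $-R$, $iR$ and $R$, the integrand is
holomorphic and bounded, since $|W(z/R)|\le1$ there. For small $R$ we also have
$|\operatorname{Im}\varphi_0|\le\operatorname{Im}z$. Move the path of integration
to the two upper sides. At height $u$ on these sides $|W(z/R)|\le e^{-R/(2u)}$, so
the integrand has modulus at most
\begin{equation*}
\exp\Big((|s|+|\omega_1|)u-\frac R{2u}-\frac uh\Big)
\le\exp\Big(-\frac R{2u}-\frac u{2h}\Big)\le e^{-\sqrt{R/h}}=e^{-k}.
\end{equation*}
For $l<0$ use the reflected triangle. So \eqref{osc} is at most $CRe^{-k}$ in
modulus. Summing the series, in which $|s|\delta\le1$, gives
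$|\hat\mu(s,\omega)|\le C\delta R^de^{-k}$.

Outside the ball of radius $1/(4h)$ we have $\sigma^2|(s,\omega)|^2\ge ck$. By
Plancherel's theorem,
\begin{equation*}
\int(f_+-f_-)^2=(2\pi)^{-p}\int|\hat\mu|^2e^{-\sigma^2|(s,\omega)|^2}\,ds\,d\omega
\le C\delta^2R^{2d}\sigma_n^{-p}e^{-ck}.
\end{equation*}
H\"older's inequality, \eqref{H2} and $R=k^{3/2}\sigma_n$ now give
\begin{equation}\label{H3}
H\le\Big(\int(f_+-f_-)^2\Big)^{1/3}\Big(\int\frac{(f_+-f_-)^2}{\bar f^{3/2}}\Big)^{2/3}
\le C\delta^2\sigma_n^{d-1}k^{2d}e^{-ck}.
\end{equation}

\textbf{Part (4): choice of $h$ and $k$.} Note that
$h^{(2)}=\sigma_nN_0^{-1/(2\beta+d)}$. Let $C_1$ and then $N_1$ be large constants.

If $N_0>N_1$, then $h^{(1)}\le h^{(2)}\le Ch^{(3)}$. Take $k:=C_1\log(e+N_0)$ and
$h:=\sigma_n/\sqrt k\ge ch_*$. Then $R\le CC_1^{3/2}n^{-1/8}$ is small, because
$n\ge(\log N_1)^4$. By \eqref{H3}, $GH\le Cc_1^2N_0k^{2d}e^{-ck}\le Cc_1^2$.

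If $N_0\le N_1$, then $h^{(3)}\le\sigma_n\le Ch^{(2)}$. Take $k:=1$, and let $h=R$
be a small constant multiple of $\max\{h^{(1)},h^{(2)}\}$. Again $h\ge ch_*$. By
\eqref{H1} and \eqref{H2},
\begin{equation*}
GH\le Cc_1\min\{Gh^{\beta+d},\ Gh^{2\beta+d}/\sigma_n\}\le Cc_1.
\end{equation*}

In both cases $\sqrt{GH}\le0.05$ for small $c_1$, which proves the first statement.
Under $F_+$, a region of level $1-\alpha$ contains the target of $F_+$ with
probability at least $1-\alpha$, and that of $F_-$ with probability at least
$0.9-\alpha$. It contains both with probability at least $0.9-2\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{maggingthm}}

For $z\in\R^p$ let $H_z:=\{b:z^t(b-z)<0\}$. A point $z$ in the convex hull of the
columns of $B$ equals $M(B)$ exactly if no column lies in $H_z$. Constants in this
section depend only on $p$.

\begin{proof}
By the choice of $G_0$, both $G$ and $n$ are large. Integrating over the Wishart
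law of $\X_g^t\X_g$ shows that the least squares error has density proportional to
$(1+|v|^2)^{-(n+1)/2}$. Conditioning all $G$ errors to lie in the unit ball changes
probabilities by at most $CGe^{-cn}$, so we may do this. On the unit ball the
density is log-concave, and it lies between $cn^{p/2}e^{-n|v|^2}$ and
$Cn^{p/2}e^{-n|v|^2/4}$.

Convolution preserves log-concavity. The columns of $\hat B$ therefore have a
density $\rho(|b-2e_1|)$, where $\rho$ is bounded, continuous, non-increasing and
log-concave, positive on $[0,2)$ and zero from $2$ on. The bounds on the error
density give $\rho(3/4)\ge\rho(1/2)/2\ge c$ and
\begin{equation}\label{tails}
ce^{-4nu^2}\le\rho(1+u)\le Ce^{-nu^2/8}\qquad(\sigma_n\le u\le1/2).
\end{equation}
Define the continuous function $t(s)$ by $\rho(s+t(s))=\rho(s)/e$. By log-concavity
and monotonicity,
\begin{equation}\label{logconcave}
\rho(s+u)\le e\,\rho(s)\,e^{-u/t(s)}\qquad(u\ge-s).
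\end{equation}

Let $u_0:=4\sigma_n\sqrt{\log G}$. The quantity $G\rho(s)t(s)^{(p+1)/2}$ exceeds
one at $s=1/2$, where $t(s)\ge1/4$. By \eqref{tails} it is below one at $s=1+u_0$.
Fix an $s$ in between at which it equals one, and write $t=t(s)$.

This $t$ is below any given constant $t_0$ if $G_0$ is large. Otherwise
\eqref{logconcave} would give $\rho(1/2)\le e^{1+1/t_0}t_0^{-(p+1)/2}/G$. On the
other hand, $\rho\le C$ gives $t\ge cG^{-2/(p+1)}$. Also, by \eqref{tails} and
\eqref{logconcave},
\begin{equation*}
cG^{-256}\le\rho(1+2u_0)\le\rho(s+u_0)\le Ce^{-u_0/t},
\end{equation*}
so that $t\ge c(n\log G)^{-1/2}$.

Let $\mathcal R$ consist of the points $2e_1+s'v$, where $s-t\le s'\le s$ and $v$
is a unit vector whose angle with $-e_1$ lies in $[\sqrt t,2\sqrt t]$. A column of
$\hat B$ falls into $\mathcal R$ with probability at least
$c\rho(s)t^{(p+1)/2}=c/G$. For $z=2e_1+s'v\in\mathcal R$, the angle between $z$ and
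$-v$ is at most $C\sqrt t$. Hence $H_z$ has distance at least $s-Ct$ from $2e_1$.
Integrating over spheres around $2e_1$ and using \eqref{logconcave}, we find that a
column falls into $H_z$ with probability at most
\begin{equation*}
C\rho(s)\int_{-Ct}^\infty(u+Ct)^{(p-1)/2}e^{-u/t}\,du\le C/G.
\end{equation*}

Consider the event that column $g$ is a point $z\in\mathcal R$ and that no other
column lies in $H_z$. On this event $M(\hat B)=z$, so these $G$ events are disjoint
up to null sets. Consequently
\begin{equation*}
\PP[M(\hat B)\in\mathcal R]\ge G\cdot\frac cG\Big(1-\frac CG\Big)^{G-1}\ge c.
\end{equation*}
Every point of $\mathcal R$ has distance at least $c\sqrt t$ from $M(F)=e_1$. The
two lower bounds on $t$ complete the proof.
\end{proof}

\subsection{Unknown covariance and the observed groups}\label{remarks}

\begin{proof}[Proof of Remark~\ref{sigma}]
We may assume that $G$ is large. Let $\hat\Sigma$ be the empirical second moment
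matrix of the predictors in half of the groups. By Assumption 1 and Markov's
inequality, $\|\hat\Sigma-\Sigma\|\le C(\alpha nG)^{-1/2}$ with probability at
least $1-\alpha/2$. On this event the eigenvalues of $\hat\Sigma$ lie in $[c,C]$.
In the coordinates $\hat\Sigma^{1/2}b$, the other groups then satisfy Assumptions 1
and 2 with a larger constant $A$. Theorem~\ref{coverage} yields regions of level
$1-\alpha/2$ for the minimizer $M'$ and the minimum of $b^t\hat\Sigma b$ over $K$.

Let $M$ minimize $b^t\Sigma b$ over $K$. The two optimality conditions give
\begin{equation*}
(M-M')^t\Sigma(M-M')\le M'^t(\hat\Sigma-\Sigma)(M-M'),
\end{equation*}
so $|M-M'|\le A^2\|\hat\Sigma-\Sigma\|$. The two minima also differ by at most
$A^2\|\hat\Sigma-\Sigma\|$. Since $(nG)^{-1/2}\le(h^{(2)})^\beta$, it suffices to
increase $C_0$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{sample}]
We use the exchangeability argument of \citet{calafiore}. Draw one more vector
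$b_{G+1}^0$ from $F$. By Carath\'eodory's theorem, there are at most $p+1$ of the
$G+1$ vectors whose removal changes the point of smallest norm in the convex hull.
With $z:=M(B^0)$, the new vector is one of them if it lies in $H_z$. Hence
$\E F(H_z)\le(p+1)/(G+1)$.

If $z=0$, then $M(F)=0$ as well. Otherwise $z\in K$ gives $M(F)^t(z-M(F))\ge0$. The
half-space $H_z$ therefore cuts $K$ to a depth of at least
\begin{equation*}
z^t(z-M(F))/|z|\ge|z-M(F)|^2/A.
\end{equation*}
By the proof of Lemma~\ref{start}, $K$ contains a ball of radius $r_0$ that touches
the boundary at the deepest point. So $F(H_z)\ge c|z-M(F)|^{p+1}$, and the claim
follows by taking expectations.
\end{proof}

\end{document}
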